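\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm,mathtools,bbm}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\V}{\operatorname{\mathbb V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Local Equilibria Beyond Mean Field Accuracy on Sparse Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a sparse random hypergraph with degrees of order $\Delta$, mean field policies can leave agents with a regret of order $\Delta^{-1/2}$. We show that local communication overcomes this barrier. We consider finite-horizon games with finitely many states and actions, whose rewards and transitions are twice continuously differentiable in the neighborhood mean field. They are played on multi-layer hypergraphs sampled from arbitrary measurable hypergraphons. For every sufficiently large fixed $\Delta$, there is a rule by which each agent chooses its policy from a neighborhood of fixed radius such that, with high probability as the population grows, all but a fraction $\Delta^{-\gamma}$ of the agents have regret at most $\Delta^{-1/2-\gamma}$. The exponent $\gamma>0$ depends only on the largest hyperedge size. No contraction, monotonicity or potential is assumed. Conversely, in a simple two-action game, no radius that stays bounded as $\Delta$ grows improves on the order $\Delta^{-1/2}$. The proof rests on a mean field game in which each agent steers a martingale towards the graph of its best response. Existence follows from a topological argument modelled on mean curvature flow.
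\end{abstract}

\maketitle

\begin{quotation}
Mean field games replace the neighborhood of an agent by an average one. In a sparse network no neighborhood is average, and an agent who is indifferent in the mean field model will want to exploit the difference. Its reaction then upsets its neighbors by as much as it has gained. We show that, for smooth games on random hypergraphs of large degree, the agents can nevertheless settle these reactions almost completely. They need only exchange messages with their neighbors, for a number of rounds that does not depend on the size of the network.
\end{quotation}

\section{\label{sec:intro}Introduction}

Mean field games \cite{HMC,LL} and their graphon versions \cite{CH,CK,Amini} reduce a game with many agents to a problem whose size does not depend on their number. Cui, KhudaBukhsh and Koeppl \cite{CKK} carried this program over to higher-order interactions. They showed that hypergraphon mean field equilibria give approximate Nash equilibria for most agents of a large dense multi-layer hypergraph. They also pointed out that real networks are usually sparse, and left this case open.

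For diverging degrees, the mean field approximation survives sparsification \cite{FCK}. At a finite degree $\Delta$, however, the environment of an agent differs from the mean field by order $\Delta^{-1/2}$. When the mean field equilibrium is mixed, this difference decides which action is best. If the agents respond to it, they change their policies by order one, which changes every environment by order $\Delta^{-1/2}$ again. The next correction to the mean field is therefore not a small perturbation. It is a strongly coupled game with quenched disorder, of a kind in which learning dynamics are often chaotic \cite{SCS,GF,SFG}. We ask whether this game still has a solution that is local and independent of the population size.

Local descriptions of equilibria on sparse graphs are known for a linear-quadratic model \cite{LS} and under a contraction condition \cite{NT}. Yau \cite{Yau} gives a centralized approximation algorithm for smooth polymatrix games on random graphs, at constant accuracy on the mean field scale. Some use of randomness appears necessary. The worst-case hardness of making almost all agents of a bounded-degree game almost optimal is the PCP-for-PPAD conjecture \cite{BPR}, of which a proof has been announced \cite{OAI}. To our knowledge, no earlier result reaches accuracy $o(\Delta^{-1/2})$ by local rules for general games, even on ordinary graphs.

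Our method borrows from spin glass optimization. Building a solution from orthogonal increments is due to Subag \cite{Subag} and Montanari \cite{Mon}. El Alaoui, Montanari and Sellke \cite{AMS} made this local on graphs of large degree, and their work is the closest to ours in technique. Increments with resolvent covariances appear in \cite{JSS}, and algorithms for random systems of equations in \cite{MS}. These works optimize an objective and in general reach only an algorithmic threshold. Here a topological argument shows that the target is always reached. It is motivated by the martingale representation of mean curvature flow of Soner and Touzi \cite{ST}, by Ilmanen's construction of that flow for cycles \cite{Ilm}, and by Klartag's martingales on analytic sets \cite{Kla}. We do not use their results. Reaction terms are computed by the cavity method, as in \cite{BLM}.

This paper makes three contributions. (i) We define an approximate martingale mean field equilibrium and prove that it exists for every bounded Lipschitz response map. (ii) For finite-horizon games with $C^2$ data and large $\Delta$, we realize it by a local rule on sampled hypergraphs. This gives regret at most $\Delta^{-1/2-\gamma}$ for all but a fraction $\Delta^{-\gamma}$ of the agents (Theorem~\ref{thm:nash}, the main result). (iii) We give a game in which the order $\Delta^{-1/2}$ cannot be improved by any radius that stays bounded as $\Delta$ grows. The exponent $\gamma$ is small, and the rule comes from a fixed point theorem, so we do not bound the cost of finding it. We do not obtain arbitrarily small regret at a fixed degree.

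Section~\ref{sec:model} sets up the finite game and its limit. Section~\ref{sec:theo} states the results, and Section~\ref{sec:ex} gives examples. The theorems are proved in the Appendix.

\textit{Notation. We write $\mathbb I=[0,1]$ and $[n]=\{1,\ldots,n\}$. Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. A vector $w\in\mathbb R^{2q}$ has halves $w_1,w_2\in\mathbb R^q$, and a $2q\times2q$ matrix $\Pi$ has blocks $\Pi_{11},\Pi_{12},\Pi_{21},\Pi_{22}$. A half projection is an orthogonal projection of rank $q$ in $\mathbb R^{2q}$. Constants $C$ may change from line to line. They may depend on the model, but not on $N$, $\Delta$ or the accuracy parameters. ``With high probability'' refers to $N\to\infty$ with everything else fixed.}

\section{\label{sec:model}Mathematical Model}

Fix hyperedge sizes $k_1,\ldots,k_D\ge2$ with maximum $k_{\max}$. A hypergraphon $W_d$ is a measurable $\mathbb I$-valued function with one coordinate in $\mathbb I$ for each nonempty proper subset of $[k_d]$, invariant under permutations of $[k_d]$. Draw independent uniform variables $\alpha_S$ for the nonempty sets $S\subseteq[N]$. Given these, include each set $e$ of size $k_d$ in layer $d$ independently with probability
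\begin{equation}
\Delta N^{1-k_d}\,W_d\big((\alpha_S)_{\varnothing\ne S\subsetneq e}\big).
\end{equation}
This is the sampling of \cite{CKK}, thinned so that expected degrees are at most $D\Delta$. We call $\alpha_i=\alpha_{\{i\}}$ the position of agent $i$.

\subsection{Finite Hypergraph Game}

Let $\mathbb X$ and $\mathbb U$ be finite sets of states and actions, and let $\mathbb K$ be a closed convex cone in a Euclidean space. Each hyperedge $e$ carries \emph{tables} $A_{e,i}\colon(\mathbb X\times\mathbb U)^{e\setminus i}\to\mathbb K$, $i\in e$. These may be random, independently over hyperedges. Their joint law depends only on the layer and is invariant under permutations of the members.

Agent $i$ starts from an independent state $X_0^i\sim\mu_0$ and uses a policy $\pi^i$. For $t=0,\ldots,T-1$,
\begin{gather}
U^i_t\sim\pi^i_t(\cdot\mid X^i_t),\qquad X^i_{t+1}\sim P_t(\cdot\mid X^i_t,U^i_t,\nu^i_t),\\
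\nu^i_t=\frac1\Delta\sum_{e\ni i}A_{e,i}\big((X^j_t,U^j_t)_{j\in e\setminus i}\big).
\end{gather}
The multi-layer neighborhood mean field of \cite{CKK} is the case where $A_{e,i}$ records the layer of $e$ and the point masses at all orderings of the other members' states. The objective of $i$ is $\E\sum_tR_t(X^i_t,U^i_t,\nu^i_t)$, with the hypergraph, tables and policies held fixed. Its \emph{regret} is the most it can gain by changing its own policy.

\begin{assumption}\label{ass:game}
The horizon $T$ is finite, the tables are uniformly bounded, and $P_t,R_t$ are restrictions to $\mathbb K$ of $C^2$ functions of $\nu$.
\end{assumption}

\begin{definition}
A policy tuple is an $(\varepsilon,p)$-Nash equilibrium if at least $\lfloor(1-p)N\rfloor$ agents have regret at most $\varepsilon$.
\end{definition}

\begin{definition}
Give all vertices and hyperedges independent uniform seeds. A local rule of radius $r$ assigns to each agent the same measurable function of its ball of radius $r$, marked by layers, tables, positions and seeds. The function does not depend on $N$.
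\end{definition}

Mean field policies $\pi^i=\pi^{\alpha_i}$ are local rules of radius zero.

We study local rules on the \emph{Poisson hypertree}. Its root $o$ has a uniform position. A vertex at position $\alpha$ has a Poisson process of new hyperedges with intensity $\Delta\Lambda^\alpha$. In layer $d$, the measure $\Lambda^\alpha$ gives the other members' positions $\beta$ the density $w_d(\alpha,\beta)/(k_d-1)!$, where $w_d$ is $W_d$ averaged over its non-vertex coordinates. For each bounded measurable function $F$ of a marked ball,
\begin{equation}\label{eq:local}
\frac1N\sum_{i\in[N]}F(i)\to\E F(o)\quad\text{in probability.}
\end{equation}
This is the standard branching approximation (compare \cite{BJR}). Indeed, our hypergraph is a local thinning of an Erd\H os--R\'enyi hypergraph. There, the balls around two given vertices are disjoint hypertrees with high probability, so no non-vertex coordinate is used twice.

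We write $\langle\cdot\rangle_\alpha$ for the integral against $\Lambda^\alpha$ over a hyperedge $e\ni o$, including the expectation over its marks and its other members. Sums over $j$ inside this bracket run over $e\setminus o$. Symmetry gives the re-rooting identity
\begin{equation}\label{eq:reroot}
\int\Big\langle\sum_jF(e,o,j)\Big\rangle_\alpha\mathrm d\alpha=\int\Big\langle\sum_jF(e,j,o)\Big\rangle_\alpha\mathrm d\alpha .
\end{equation}

\subsection{Martingale Mean Field Game}

Collect the state-action distributions of an agent at all times in one vector $x$, and its mean fields in one vector $\nu$. After padding with zeros, both lie in $\mathbb R^q$. Taking expectations over independent members, at each time separately, extends $A_{e,i}$ to a multilinear map $(\mathbb R^q)^{e\setminus i}\to\mathbb R^q$. The behavior of an agent is described by a \emph{response map} $x=\Phi(\nu)$, which will be a slightly smoothed best response.

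\begin{assumption}\label{ass:resp}
The maps $A_{e,i}$ are multilinear with uniformly bounded norms. For a constant $C_0$ and an accuracy $\eta\in(0,1)$, the map $\Phi\colon\mathbb R^q\to\mathbb R^q$ is bounded by $C_0$ and Lipschitz with constant $\sqrt\Delta/\eta$.
\end{assumption}

Thus the response may be very sensitive on the scale $\Delta^{-1/2}$. The idea is to let each agent settle its behavior gradually, in $n=\lceil\eta^{-60}\rceil$ stages that take place before the game is played.

A \emph{parameter} $\theta$ consists of a vector $\bar\nu\in\mathbb R^q$ and $q\times q$ matrices $a_\ell,v_\ell,c_\ell,f_\ell$, $\ell\in[n]$, with $a_\ell,v_\ell\succeq\eta I$ symmetric. Let $\zeta_1,\ldots,\zeta_n$ be independent standard Gaussian vectors in $\mathbb R^{2q}$. A \emph{plan} consists of a point $x_0\in\mathbb R^q$ and half projections $\Pi_\ell$ that are measurable functions of $\zeta_1,\ldots,\zeta_{\ell-1}$. It may be drawn at random, independently of the $\zeta_\ell$. Starting from $y_0=0$, put
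\begin{equation}\label{eq:dyn}
\begin{aligned}
x_\ell&=x_{\ell-1}+n^{-1/2}a_\ell^{-1/2}(\Pi_\ell\zeta_\ell)_1,\\
y_\ell&=y_{\ell-1}+n^{-1/2}v_\ell^{1/2}(\Pi_\ell\zeta_\ell)_2+c_\ell(x_\ell-x_{\ell-1})+n^{-1}f_\ell x_{\ell-1},\\
\hat\nu&=\bar\nu+\Delta^{-1/2}y_n,\qquad\hat x=\Phi(\hat\nu).
\end{aligned}
\end{equation}
The martingale $x_\ell$ is the behavior that the agent announces, and $\hat\nu$ is the field it finally expects. The agent wants its last announcement $x_n$ to agree with its response $\hat x$. Its average sensitivities in stage $\ell$ are
\begin{equation}\label{eq:pmb}
\begin{gathered}
\mathsf p=a_\ell^{-1/2}\E[(\Pi_\ell)_{11}]a_\ell^{-1/2},\qquad
\mathsf m=a_\ell^{-1/2}\E[(\Pi_\ell)_{12}]v_\ell^{-1/2},\\
\mathsf b=v_\ell^{-1/2}\big(I-\E[(\Pi_\ell)_{22}]\big)v_\ell^{-1/2}.
\end{gathered}
\end{equation}

Now let each position have a parameter and a plan, and let the members of a hyperedge run \eqref{eq:dyn} independently. In stage $\ell$, let $J_{ij}$ be the derivative of $A_{e,i}$ in its $j$th argument, evaluated at the vectors $x_{\ell-1}$ of the remaining members. It involves neither the vector of $i$ nor that of $j$. Let $J^{(l)}_{ij}$ and $J^{(l)}_{ji}$ be the same derivatives with the vector of a third member $l$ replaced by one independent $\mathcal N(0,\mathsf p_l)$ vector. The consistency equations at position $\alpha$ are
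\begin{equation}\label{eq:cons}
\begin{aligned}
\bar\nu&=\langle A_{e,o}(\hat x)\rangle_\alpha,\\
a_\ell&=\eta I+\tau_\ell\Big\langle\sum_jJ_{jo}^\top\mathsf b_jJ_{jo}\Big\rangle_\alpha,\\
v_\ell&=\Sigma_\ell+\tau_\ell\Big\langle\sum_jJ_{oj}\mathsf p_jJ_{oj}^\top\Big\rangle_\alpha,\\
c_\ell&=\tau_\ell\Big\langle\sum_jJ_{oj}\mathsf m_jJ_{jo}\Big\rangle_\alpha,\\
f_\ell&=\Big\langle\sum_jJ_{oj}\mathsf m_jJ_{jo}+\tau_\ell\sum_j\sum_{l\ne o,j}J^{(l)}_{oj}\mathsf m_jJ^{(l)}_{jo}\Big\rangle_\alpha,
\end{aligned}
\end{equation}
where $\tau_\ell=(\ell-1)/n$ and $\Sigma_\ell=\eta I+\langle A_{e,o}(x_{\ell-1})A_{e,o}(x_{\ell-1})^\top\rangle_\alpha$. The first equation is the usual mean field condition. The others describe the fluctuation of the field and the neighbors' reaction to the agent.

\begin{definition}
A martingale mean field equilibrium (MMFE) of accuracy $\eta$ is a measurable assignment of parameters and plans to positions such that \eqref{eq:cons} and $\E|x_n-\hat x|^2\le\eta$ hold at almost every position.
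\end{definition}

\section{\label{sec:theo}Theoretical Results}

\subsection{Existence of equilibria}

An agent in \eqref{eq:dyn} cannot stop moving and cannot choose a drift. It only chooses in which half of the directions to diffuse. The first theorem says that this is enough to come close to any given bounded Lipschitz graph.

\begin{theorem}\label{thm:steer}
Let $L\ge1$, and let $\phi\colon\mathbb R^q\to\mathbb R^q$ be bounded and $L$-Lipschitz. Let $F$ be a $q\times q$ matrix, and let $B_1,\ldots,B_n$ be invertible $2q\times2q$ matrices of norm at most $L$, for any $n\ge1$. Then there is a plan for which
\[
(x,y)=(x_0,Fx_0)+n^{-1/2}\sum_{\ell=1}^nB_\ell\Pi_\ell\zeta_\ell
\]
satisfies $\E|x-\phi(y)|\le C_qL^2n^{-1/6}$, where $C_q$ depends only on $q$.
\end{theorem}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{ass:resp}, there is $\eta_0>0$ such that for all $\eta\le\eta_0$ and $\Delta\ge1$ an MMFE of accuracy $\eta$ exists, with $|x_0|\le C_0+1$. The threshold $\eta_0$ depends on $\Phi$ only through $C_0$.
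\end{theorem}

\subsection{Approximation properties}

An MMFE can be carried out by message passing, so that the field each agent expects is close to the field its neighbors produce.

\begin{theorem}\label{thm:field}
Under Assumption~\ref{ass:resp}, let $\eta\le\eta_0$ and $\Delta\ge3$. There is a local rule $i\mapsto\hat\nu^i$ of radius $n^2$ such that, on the Poisson hypertree,
\[
\sqrt\Delta\,\E\Big|\hat\nu^o-\frac1\Delta\sum_{e\ni o}A_{e,o}\big((\Phi(\hat\nu^j))_{j\in e\setminus o}\big)\Big|\le C\sqrt\eta+C(n\log\Delta)^K\Delta^{-1/30}.
\]
Here $K$ depends only on $k_{\max}$, and $C$ depends on $\Phi$ only through $C_0$.
\end{theorem}

This yields the main result.

\begin{theorem}\label{thm:nash}
Under Assumption~\ref{ass:game}, there are $\gamma>0$, depending only on $k_{\max}$, and $\delta_0>0$ with the following property. For all $\delta\in(0,\delta_0]$ and $\Delta\ge\delta^{-1/\gamma}$, some local rule of radius at most $\delta^{-721}$ produces a $(\delta\Delta^{-1/2},\delta)$-Nash equilibrium with high probability. In particular, for every sufficiently large $\Delta$, a local rule produces a
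\[
(\Delta^{-1/2-\gamma},\Delta^{-\gamma})\text{-Nash equilibrium}
\]
with high probability.
\end{theorem}

The radius needed to gain a factor $\delta$ depends on neither $N$ nor $\Delta$. It must, however, grow as $\delta\to0$. Consider the \emph{signed game}, with one layer, $k_1=2$, $W_1\equiv1$, $T=1$ and $\mathbb U=\{-1,1\}$. Each edge has an independent uniform sign $\sigma_{ij}=\sigma_{ji}$, and agent $i$ receives
\[
\frac{U^i}{\Delta}\sum_{j\sim i}\sigma_{ij}(2+U^j).
\]

\begin{theorem}\label{thm:lower}
For each $r\ge0$ there is $\delta_r>0$ such that the following holds for all $\Delta\ge1/\delta_r$. For every local rule of radius $r$, with high probability its output is not a $(\delta_r\Delta^{-1/2},\delta_r)$-Nash equilibrium of the signed game.
\end{theorem}

In particular, neither mean field policies nor any fixed number of local corrections to them improve the exponent $1/2$ in this game.

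\section{\label{sec:ex}Examples}

\subsection{Epidemics control}

Take the SIS problem of \cite{CKK}, with the infection probability of an unprotected agent in the smooth form $1-\exp(-\sum_d\beta_d\nu_d(E_d))$. Here $\beta_d\ge0$, and $E_d$ is any event on the states of the other members of a hyperedge. For instance, $E_d$ may require that all of them are infected. Theorem~\ref{thm:nash} applies for all rates, costs, finite horizons and hypergraphons. It does not require that fixed point iteration or mirror descent converge.

\subsection{Strongly coupled games}

When payoffs are normalized by $\sqrt\Delta$, Theorem~\ref{thm:lower} shows that mean field policies can have a regret of order one. Local rules still succeed.

\begin{corollary}
Let each hyperedge carry uniformly bounded random payoff functions $G_{e,i}\colon\mathbb U^e\to\mathbb R$, $i\in e$, independently over hyperedges. Let their joint law be fixed in each layer and invariant under permutations of the members. Consider the one-shot game with payoffs $\Delta^{-1/2}\sum_{e\ni i}G_{e,i}((U^j)_{j\in e})$. For every sufficiently large $\Delta$, a local rule produces a $(\Delta^{-\gamma},\Delta^{-\gamma})$-Nash equilibrium with high probability.
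\end{corollary}

\begin{proof}
Let $A_{e,i}$ list the payoffs of the actions of $i$, and put $R_0(u,\nu)=\nu_u$. Apply Theorem~\ref{thm:nash} and multiply all rewards by $\sqrt\Delta$.
\end{proof}

The payoffs need not be centered or Gaussian. The interests of the members of a hyperedge may be common, opposed or correlated in any other way.

\section{\label{sec:concl}Conclusion}

For smooth finite-horizon games on sparse sampled hypergraphs of large degree, the accuracy of mean field policies is not the limit of what can be achieved locally. Local rules improve it by a power of the degree, without structural conditions on the game.

Two questions remain open. The first is whether local rules reach arbitrarily small regret at a fixed degree. There, an agent's neighbors no longer average out to deterministic coefficients as in \eqref{eq:cons}, and our argument does not apply. The second is how to compute an MMFE in practice, since the constants in our proofs are far too large for numerical use.

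\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:steer}}

We push the graph of $\phi$ down the gradient of the smoothed value function. Wherever the value remains large, the graph loses almost all of its volume. By Brouwer's theorem, this cannot happen at all points near the plane $y=Fx$.

\begin{proof}
Here $C$ depends only on $q$. Put $V_n(x,y)=|x-\phi(y)|$ and
\[
V_{\ell-1}(z)=\min_\Pi\E V_\ell(z+n^{-1/2}B_\ell\Pi\zeta_\ell),
\]
where the minimum runs over half projections. Measurable minimizers define a plan, so it suffices to bound $\inf_xV_0(x,Fx)$. Every $V_\ell$ is nonnegative and $2L$-Lipschitz, and $|V_{\ell-1}-V_\ell|\le CL^2n^{-1/2}$.

Following Krylov \cite{Kry}, we mollify. Let $G_\ell$ be the convolution of $V_\ell$ with $\mathcal N(0,\rho^2I)$, where $\rho=Ln^{-1/6}$. Then
\[
|G_\ell-V_\ell|\le CL\rho,\qquad\|\nabla^3G_\ell\|\le CL\rho^{-2},\qquad\|\nabla^2(G_{\ell-1}-G_\ell)\|\le CL^2n^{-1/2}\rho^{-2}.
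\]
For each fixed $\Pi$, convolution preserves the inequality $V_{\ell-1}(z)\le\E V_\ell(z+n^{-1/2}B_\ell\Pi\zeta_\ell)$. Put $G^\sigma=(1-\sigma)G_\ell+\sigma G_{\ell-1}$ for $\sigma\in[0,1]$. Since $L^4n^{-3/2}\rho^{-2}=L\rho/n$, Taylor's formula gives
\begin{equation}\label{eq:sub}
\partial_\sigma G^\sigma\le\frac1{2n}\tr\big(\Pi B_\ell^\top\nabla^2G^\sigma B_\ell\big)+\frac{CL\rho}n
\end{equation}
at every point and for every half projection $\Pi$.

Fix $M\ge1$. Transport the surface $y\mapsto(\phi(y),y)$ by the flows
\[
\dot z=-\frac M{2n}B_\ell B_\ell^\top\nabla G^\sigma(z),\qquad\sigma\in[0,1],
\]
for $\ell=n,\ldots,1$ in turn. The vector fields are smooth, bounded and Lipschitz. For almost every $y$, the derivative $E$ of the transported surface is a $2q\times q$ matrix of rank $q$. Write $\vol E=\det(E^\top E)^{1/2}$, and let $\Pi$ project onto the range of $B_\ell^{-1}E$. Differentiation gives
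\[
\frac{\mathrm d}{\mathrm d\sigma}\log\vol(B_\ell^{-1}E)=-\frac M{2n}\tr\big(\Pi B_\ell^\top\nabla^2G^\sigma B_\ell\big),\qquad
\frac{\mathrm d}{\mathrm d\sigma}G^\sigma(z)\le\partial_\sigma G^\sigma(z).
\]
By \eqref{eq:sub}, the quantity $MG^\sigma(z)+\log\vol(B_\ell^{-1}E)$ increases by at most $CML\rho/n$ during each flow. Let $C'$ denote constants that may depend on all the data, but not on $M$ or $y$. Replacing $B_\ell^{-1}E$ by $E$ changes the logarithm by at most $C'$. Initially, $G_n\le CL\rho$ and $\vol E\le C'$. Hence the final surface $\Psi$ satisfies
\begin{equation}\label{eq:volume}
MG_0(\Psi(y))+\log\vol\nabla\Psi(y)\le CML\rho+C'\quad\text{for almost every }y.
\end{equation}

The Lipschitz map $\omega=\Psi_2-F\Psi_1$ satisfies $|\omega(y)-y|\le C'M$, because $\phi$ and the vector fields are bounded. By Brouwer's theorem, every point of the ball of radius $\rho$ around $0$ has a preimage of norm at most $\rho+C'M$. Let $m=\inf\{G_0(x,y):|y-Fx|\le\rho\}$. Since $|\det\nabla\omega|\le C'\vol\nabla\Psi$, the area formula and \eqref{eq:volume} give
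\[
\rho^q\le C'(\rho+C'M)^q\,e^{M(CL\rho-m)}.
\]
Letting $M\to\infty$ shows that $m\le CL\rho$. As $V_0$ is $2L$-Lipschitz and within $CL\rho$ of $G_0$, we obtain $\inf_xV_0(x,Fx)\le CL\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}

\begin{proof}
The matrices \eqref{eq:pmb} have norm at most $1/\eta$. If $\E|x_n-\hat x|^2\le\eta$, the martingale property gives $\E|x_\ell|^2\le(C_0+1)^2$ for all $\ell$. By multilinearity and independence, the right-hand sides of \eqref{eq:cons} then lie in the compact convex set $\Theta$ defined by
\begin{equation}\label{eq:theta}
|\bar\nu|\le C_1,\qquad\eta I\preceq a_\ell,v_\ell\preceq C_1\eta^{-1}I,\qquad\|c_\ell\|\le C_1\eta^{-1},\qquad\|f_\ell\|\le C_1\eta^{-2},
\end{equation}
for a suitable constant $C_1$.

Fix $\theta\in\Theta$ and put $F_\ell=n^{-1}\sum_{m>\ell}f_m$. Summation by parts writes $(x_n,y_n)$ in the form of Theorem~\ref{thm:steer}, with $F=F_0$ and
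\[
B_\ell=\begin{pmatrix}a_\ell^{-1/2}&0\\(c_\ell+F_\ell)a_\ell^{-1/2}&v_\ell^{1/2}\end{pmatrix},\qquad\phi(y)=\Phi(\bar\nu+\Delta^{-1/2}y).
\]
For small $\eta$ we may take $L=\eta^{-3}$. This gives a plan with $\E|x_n-\hat x|\le C\eta^4$, and hence $|x_0|\le C_0+1$. Burkholder's inequality gives $\E|x_n-\hat x|^3\le C\eta^{-3/2}$. By Cauchy--Schwarz, $\E|x_n-\hat x|^2\le C\eta^{5/4}<\eta$.

For a fixed plan, this strict inequality persists in a neighborhood of $\theta$. Take a finite cover of $\Theta$ by such neighborhoods, and mix their plans with the weights of a subordinate partition of unity. Every $\theta\in\Theta$ now has a random plan with $\E|x_n-\hat x|^2\le\eta$. Moreover, $\E\hat x$, $\E x_\ell x_\ell^\top$, $\mathsf p$, $\mathsf m$ and $\mathsf b$ are continuous functions of $\theta$.

With these plans, \eqref{eq:cons} defines a map from the closed convex set $L^1(\mathbb I;\Theta)$ to itself. Up to an additive constant, each coordinate of this map is a finite linear combination of functions
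\[
\alpha\mapsto\int w_d(\alpha,\beta)\prod_jh_j(\theta(\beta_j))\,\mathrm d\beta
\]
with bounded continuous $h_j$. The map is therefore continuous. Approximating $w_d$ in $L^1$ by step functions shows that its range is totally bounded. Schauder's theorem provides a fixed point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:field}}

Fix the MMFE of Theorem~\ref{thm:exist}. Put $h=n^{-2}$ and $\kappa=\Delta^{-1/30}$. We write $\Xi$ for any quantity bounded by $C(n\log\Delta)^K$, with $K$ depending only on $k_{\max}$.

\begin{proof}
\emph{Step 1: Ideal messages.} Split each stage into $n$ rounds, so that the rounds are $s\in[n^2]$. Below, $\ell$ is the stage of round $s$. An \emph{ideal path} $g=(g^s)$ has independent entries with laws $\mathcal N(0,h\operatorname{diag}(a_\ell,v_\ell))$. Denote its covariance by $\mathbf K$, which depends on the position. From any path we compute
\[
w^s=(a_\ell^{-1/2}g^s_1,\,v_\ell^{-1/2}g^s_2),\qquad\zeta_\ell=\sqrt n\sum_{s\text{ in stage }\ell}w^s,
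\]
then the variables \eqref{eq:dyn}, and the messages
\[
\xi^s=a_\ell^{-1/2}(\Pi_\ell w^s)_1,\qquad\lambda^s=v_\ell^{-1/2}(w^s-\Pi_\ell w^s)_2 .
\]
The first announces a change of the agent's own behavior. The second asks the neighbors to shift its field. By definition,
\begin{equation}\label{eq:sums}
x_n=x_0+\sum_s\xi^s,\qquad y_n=\sum_s\big(g_2^s-v_\ell\lambda^s+c_\ell\xi^s\big)+\frac1n\sum_\ell f_\ell x_{\ell-1}.
\end{equation}
For an ideal path, $(\xi^s,\lambda^s)$ are martingale differences. Since $\Pi_\ell$ is a projection,
\begin{equation}\label{eq:cov}
\E\xi^s\xi^{s\top}=h\mathsf p,\qquad\E\lambda^s\lambda^{s\top}=h\mathsf b,\qquad\E\xi^s\lambda^{s\top}=0.
\end{equation}

Give each hyperedge a uniform stamp $s_e\in[n^2]$, and call it \emph{old} in the stages after that of $s_e$. In stage $\ell$ this has probability $\tau_\ell$. Given paths of the members other than $i$, put $\psi^s_{e\to i}=0$ in the first round of each stage, and otherwise
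\begin{equation}\label{eq:psi}
\psi^s_{e\to i}=\mathbbm 1_{\{e\text{ old}\}}\sum_{j\in e\setminus i}\big(-J_{ji}^\top\lambda_j^{s-1},\,J_{ij}\xi_j^{s-1}\big)+\mathbbm 1_{\{s_e=s\}}\big(0,\,A_{e,i}(x_{\ell-1})\big).
\end{equation}
Each vertex also draws independent centered Gaussian noises $\epsilon^s$. Their covariance is $h\operatorname{diag}(a_\ell,v_\ell)$ in first rounds and $h\eta I$ otherwise. If the members have independent ideal paths, then
\begin{equation}\label{eq:match}
\big\langle\psi_{e\to o}\psi_{e\to o}^\top\big\rangle_\alpha+\operatorname{Cov}(\epsilon)=\mathbf K .
\end{equation}
Indeed, the summands of the first term of \eqref{eq:psi} are centered and independent given the paths up to round $s-2$. Where the second term is nonzero, all earlier rounds vanish. So different rounds are orthogonal, and the diagonal blocks follow from \eqref{eq:cov} and \eqref{eq:cons}.

\emph{Step 2: The rule.} In round $s$, vertex $i$ forms
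\[
z_i^s=\Delta^{-1/2}\sum_{e\ni i}\psi^s_{e\to i}-\Delta^{1/2}\langle\psi^s_{e\to o}\rangle_{\alpha_i}+\epsilon^s_i,\qquad z^s_{i\to e}=z_i^s-\Delta^{-1/2}\psi^s_{e\to i}.
\]
The bracket refers to ideal paths, while $\psi_{e\to i}$ is computed from the paths $g_{j\to e}$, $j\in e\setminus i$. The vertex converts $z_i$ and each $z_{i\to e}$ into paths $g_i$ and $g_{i\to e}$, using the same map, the same seed and the same plan. Its output $\hat\nu^i$ is computed from $g_i$. We write $\hat x_{i\to e}$ for the response computed from $g_{i\to e}$. This rule has radius at most $n^2$.

We choose the conversion by induction on the round, so that $g_o$ is exactly ideal on the Poisson hypertree. The paths $g_{j\to e}$, $e\ni o$, are computed from disjoint subtrees in the same way as $g_o$. Suppose they are ideal before round $s$. By \eqref{eq:match}, the vector $z=z_o^{\le s}$ is then a compensated Poisson sum plus noise, with the same covariance as an ideal path $Z$ up to round $s$. For bounded measurable $F$ and any vector $b$,
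\begin{equation}\label{eq:lind}
\begin{aligned}
|\E F(z)-\E F(Z)|&\le\Xi\Delta^{-1/2}\|F\|_\infty,\\
\big|\E[F(z+b)-F(z)]-\E[F(Z+b)-F(Z)]\big|&\le\Xi\Delta^{-1/2}|b|\,\|F\|_\infty .
\end{aligned}
\end{equation}
To see this, average over the noise, whose covariance is at least $h\eta I$. This turns $F$ into a function with third and fourth derivatives at most $\Xi\|F\|_\infty$. Now split the Poisson sum into many independent pieces and apply Lindeberg's replacement. The total error is at most $C\Delta^{-1/2}\langle|\psi_{e\to o}|^3\rangle_\alpha\le\Xi\Delta^{-1/2}$ times the bound on the third derivative of the test function.

Let $[z^s]$ be the cell containing $z^s$ in the cubic grid of mesh $\kappa$. Use the seed to couple the conditional law of $[z^s]$, given the earlier cells, maximally with the law of $[Z^s]$. Then draw $g^s$ from the law of $Z^s$ conditioned on the resulting cell. Thus $g^s$ has the ideal law and is independent of $g^{<s}$, which closes the induction. The conversion depends on $z$ only through its cells. By the first bound in \eqref{eq:lind}, applied up to rounds $s-1$ and $s$, it changes the cell with probability at most $\Xi\Delta^{-1/2}$. Consequently,
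\begin{equation}\label{eq:zg}
\E|z_o-g_o|\le\Xi(\kappa+\Delta^{-1/4})\le\Xi\kappa .
\end{equation}

We also need the effect of a small shift. Let $F(z)$ be the response $\hat x$ computed from a whole path $z$, averaged over the conversion seed and the plan. For an ideal path $Z$,
\[
\E[F(Z+b)-F(Z)]=\E[F(Z)Z^\top]\mathbf K^{-1}b+O(\Xi|b|^2).
\]
By \eqref{eq:lind} and Cauchy--Schwarz, $\E[F(Z)Z^\top]=\E[F(z_o)z_o^\top]+O(\Xi\Delta^{-1/4})$. Together with \eqref{eq:lind} and \eqref{eq:zg}, this gives, uniformly in the position,
\begin{equation}\label{eq:shift}
\E[F(z_o+b)-F(z_o)]=\hat\chi b+O\big(\Xi\kappa|b|+\Xi|b|^2\big),\qquad\hat\chi=\E[\hat xg^\top]\mathbf K^{-1}.
\end{equation}

\emph{Step 3: The reaction of the neighbors.} Condition on the position, plan and conversion seed of the root. The hyperedges at $o$, each with the subtrees behind it, form a Poisson process. For a path $g$, let $H_e(g)$ be the change of $A_{e,o}((\hat x_{j\to e})_j)$ when every $z_{j\to e}$ is shifted by $\Delta^{-1/2}\psi_{e\to j}$, with $g$ serving as the root's path in $\psi_{e\to j}$. We must compare $y_n$, computed from $g_o$, with
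\begin{equation}\label{eq:split}
S+\Delta^{-1/2}\sum_{e\ni o}H_e(g_{o\to e}),\qquad S=\Delta^{-1/2}\sum_{e\ni o}A_{e,o}\big((\hat x_{j\to e})_j\big)-\Delta^{1/2}\bar\nu .
\end{equation}
Holding the root's path $g$ fixed, define
\[
\hat O(g)=\Big\langle\sum_j\partial_jA_{e,o}(\hat x)\,\hat\chi_j\,\psi_{e\to j}\Big\rangle_{\alpha_o}.
\]
We claim that
\begin{equation}\label{eq:onsager}
\E\Big|\Delta^{-1/2}\sum_{e\ni o}H_e(g_{o\to e})-\hat O(g_o)\Big|\le\Xi\kappa .
\end{equation}

Call a path \emph{tame} if $|w^s|\le\sqrt h\log\Delta$ for all $s$. By Gaussian tail bounds and Mecke's formula, $g_o$ and all paths entering hyperedges at $o$ are tame, except with probability $\Xi\Delta^{-10}$. Tame paths produce shifts of norm at most some $b_0=\Xi\Delta^{-1/2}$. Call a vector \emph{$b$-fragile} if one of its coordinates is within $b$ of $\kappa\mathbb Z$. Because of the noise, each of $z_o$ and $z_{j\to e}$ is $b$-fragile with probability at most $\Xi b/\kappa$.

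Call $e\ni o$ fragile if some $z_{j\to e}$, $j\ne o$, is $b_0$-fragile. This has probability at most $p_0=\Xi\Delta^{-1/2}/\kappa$. Let $\tilde H_e(g)$ equal $H_e(g)$ if $g$ and all $g_{j\to e}$, $j\ne o$, are tame, and zero otherwise. It is bounded, and it vanishes unless $e$ is fragile.

Let $z^\circ$ be $z_o$ with the compensated sum over fragile hyperedges removed, and let $g^\circ$ be its conversion. Then $g^\circ$ is independent of the fragile hyperedges, and $\E|z_o-z^\circ|^2\le\Xi p_0$. Put $b_1=\Delta^{-1/6}$. Outside an event of probability $\Xi\Delta^{-1/6}/\kappa$, the paths above are tame, $|z_o-z^\circ|\le b_1$, and $z_o$ is not $(b_0+b_1)$-fragile. In that case $g_{o\to e}=g_o=g^\circ$ for all $e$.

Counting fragile hyperedges shows that the first term in \eqref{eq:onsager} has $L^2$ norm at most $\Xi/\kappa$. The second has $L^2$ norm at most $\Xi$. So the exceptional event contributes at most $\Xi\kappa^{-3/2}\Delta^{-1/12}=\Xi\kappa$.

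Given $g^\circ=g$, the Poisson sum $\Delta^{-1/2}\sum_e\tilde H_e(g)$ has variance at most $Cp_0$ and mean $\Delta^{1/2}\langle\tilde H_e(g)\rangle_{\alpha_o}$. For tame $g$, expand this mean by multilinearity in the changes of the members' responses. Terms with two changes require two fragile members, and so contribute at most $C\Delta^{1/2}p_0^2\le\Xi\kappa$. In the remaining terms we drop the tameness indicator, at a cost of $\Xi\Delta^{-9}$. In the term of member $j$, both the coefficient $\partial_jA_{e,o}(\hat x)$ and the shift $\Delta^{-1/2}\psi_{e\to j}$ are independent of the subtree of $j$, given the positions. By \eqref{eq:shift}, the mean is therefore $\hat O(g)+O(\Xi\kappa)$. This proves \eqref{eq:onsager}.

\emph{Step 4: Evaluation of the two terms.} We write $\approx$ for equality up to $C\sqrt\eta+\Xi\kappa$ in $L^1$. Since the paths $g_{j\to e}$ are exactly ideal, $S$ is a compensated Poisson sum by the first equation of \eqref{eq:cons}. Hence, given $\alpha_o=\alpha$,
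\[
\E\Big|S-\sum_s(z^s_o-\epsilon^s_o)_2\Big|^2=\Big\langle\Big|A_{e,o}(\hat x)-\sum_s(\psi^s_{e\to o})_2\Big|^2\Big\rangle_\alpha\le C\eta+\frac C{\eta^2n}.
\]
For the inequality, first replace $\hat x$ by $x_n$, which costs $C\eta$. Then telescope $A_{e,o}(x_n)$ from the start of the stage of $s_e$ and compare with \eqref{eq:psi}. Four kinds of terms are missing:
\begin{itemize}
\item the increment during the stage of $s_e$, with second moment at most $C/(\eta n)$;
\item products of two or more increments within a later stage, which are orthogonal across stages and contribute at most $Cn(\eta n)^{-2}$;
\item the last round of each later stage, which contributes at most $Cnh/\eta$;
\item the initial value when $s_e$ is a first round, which contributes at most $C/n$.
\end{itemize}
Also $\E|\sum_s\epsilon^s_o|^2\le C\eta+C/(\eta n)$. With \eqref{eq:zg}, we obtain
\begin{equation}\label{eq:S}
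S\approx\sum_s(g_o^s)_2 .
\end{equation}

Next put $\chi=\E[x_ng^\top]\mathbf K^{-1}$, and define $O$ like $\hat O$ with $(x_n,\chi)$ in place of $(\hat x,\hat\chi)$. By \eqref{eq:reroot}, \eqref{eq:match} and Bessel's inequality, for an ideal root path,
\[
\E\Big\langle\sum_j|(\hat\chi_j-\chi_j)\psi_{e\to j}|^2\Big\rangle_{\alpha_o}\le C\int\tr\big((\hat\chi-\chi)\mathbf K(\hat\chi-\chi)^\top\big)\,\mathrm d\alpha\le C\E|\hat x-x_n|^2\le C\eta .
\]
The same argument bounds the expression with $\chi_j$ alone by $C$. Moreover, $\partial_jA_{e,o}(\hat x)-\partial_jA_{e,o}(x_n)$ has second moment at most $C\eta$. By Cauchy--Schwarz, $\hat O(g_o)\approx O(g_o)$.

We can compute $O$ exactly. By the martingale property, the block of $\chi_j$ in round $s$ is $(\mathsf p_j,\mathsf m_j)$. For a round $s$ that is not a first round, $\psi^s_{e\to j}$ has three parts. In each, the martingale property lets us replace $x_n$ by $x_{\ell-1}$ for the members whose messages do not appear.
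\begin{itemize}
\item The messages of the root contribute
\[
\tau_\ell\Big\langle\sum_jJ_{oj}\big(-\mathsf p_jJ_{oj}^\top\lambda_o^{s-1}+\mathsf m_jJ_{jo}\xi_o^{s-1}\big)\Big\rangle_{\alpha_o}=-(v_\ell-\Sigma_\ell)\lambda_o^{s-1}+c_\ell\xi_o^{s-1}.
\]
\item The messages of a third member $l$ are paired with its vector $x_n$, which enters $\partial_jA_{e,o}$ linearly. By \eqref{eq:cov}, only $\xi_l^{s-1}$ contributes, and it gives $h\tau_\ell J^{(l)}_{oj}\mathsf m_jJ^{(l)}_{jo}x_{o,\ell-1}$ under the bracket.
\item The event $s_e=s$ gives $hJ_{oj}\mathsf m_jJ_{jo}x_{o,\ell-1}$ under the bracket, since $A_{e,j}(x_{\ell-1})=J_{jo}x_{o,\ell-1}$.
\end{itemize}
The last two parts sum to $hf_\ell x_{o,\ell-1}$. By \eqref{eq:theta}, adding the one missing round in each stage changes the total by at most $C\eta^{-2}n^{-1/2}$ in $L^2$. Comparing with \eqref{eq:sums}, and using \eqref{eq:onsager} and \eqref{eq:S}, we find
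\[
S+\Delta^{-1/2}\sum_{e\ni o}H_e(g_{o\to e})\approx y_n+\sum_s\Sigma_\ell\lambda^s_o .
\]

\emph{Step 5: A dimension count.} It remains to show that the last sum is small. Because $\Pi_\ell$ has rank exactly $q$,
\[
\tr(a_\ell\mathsf p)=\E\tr(\Pi_\ell)_{11}=q-\E\tr(\Pi_\ell)_{22}=\tr(v_\ell\mathsf b).
\]
Insert \eqref{eq:cons} on both sides and integrate over $\alpha$. The terms $\tr(J_{jo}^\top\mathsf b_jJ_{jo}\mathsf p_o)$ and $\tr(J_{oj}\mathsf p_jJ_{oj}^\top\mathsf b_o)$ cancel by \eqref{eq:reroot}. In every stage, this leaves
\[
\int\tr(\Sigma_\ell\mathsf b)\,\mathrm d\alpha=\eta\int\tr\mathsf p\,\mathrm d\alpha .
\]
Since $\|\Sigma_\ell\|\le C$, orthogonality and \eqref{eq:cov} give
\[
\E\Big|\sum_s\Sigma_\ell\lambda_o^s\Big|^2\le Ch\sum_s\int\tr(\Sigma_\ell\mathsf b)\,\mathrm d\alpha=C\eta\,\E|x_n-x_0|^2\le C\eta .
\]
Thus \eqref{eq:split} differs from $y_n=\sqrt\Delta(\hat\nu^o-\bar\nu)$ by at most $C\sqrt\eta+\Xi\kappa$ in $L^1$.
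\end{proof}

\subsection{Proof of Theorem~\ref{thm:nash}}

Random play also perturbs the fields by order $\Delta^{-1/2}$. As in refined mean field approximations \cite{Gast}, smoothness reduces its effect on expectations to order $1/\Delta$.

\begin{proof}
\emph{The policies.} Call a degree moderate if it is at most $9D\Delta$. The fields of an agent of moderate degree lie in a fixed compact convex set $\mathbb K_0\subset\mathbb K$. Let $\operatorname{pr}$ be the nearest point projection onto $\mathbb K_0^T$. For $\nu\in\mathbb R^q$, consider the Markov decision process with the frozen fields $\operatorname{pr}\nu$, and let $Q_t$ be its optimal action values. Let $\pi[\nu]$ choose actions with probabilities proportional to $\exp(Q_t/\beta)$, where $\beta=\delta^3\Delta^{-1/2}$. This policy loses at most $T\beta\log|\mathbb U|$ in the frozen process.

Let $\Phi(\nu)$ collect the state-action distributions of $\pi[\nu]$ in that process. Then $|\Phi|\le\sqrt T$, and $\Phi$ is $C/\beta$-Lipschitz. So Assumption~\ref{ass:resp} holds with $\eta=\delta^6$ if $\delta$ is small. Take the rule of Theorem~\ref{thm:field} and put $\pi^i=\pi[\hat\nu^i]$. Its radius is $n^2\le\delta^{-721}$. Define
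\[
\mathsf e_i=\Big|\operatorname{pr}\hat\nu^i-\frac1\Delta\sum_{e\ni i}A_{e,i}\big((\Phi(\hat\nu^j))_j\big)\Big|
\]
for agents of moderate degree, and $\mathsf e_i=0$ otherwise. If $\gamma$ is small in terms of $K$ and $\Delta\ge\delta^{-1/\gamma}$, then Theorem~\ref{thm:field} and \eqref{eq:local} give $\sum_i\mathsf e_i\le C\beta N$ with high probability.

\emph{Removing the randomness of play.} Call an agent good if its ball of radius $2T+2$ is a hypertree with moderate degrees. By Poisson tail bounds, the fraction of other agents is at most $C\Delta^{2T+2}e^{-\Delta}\le\delta/2$ with high probability. Influence travels one step per unit of time, so the following argument takes place inside such a ball.

Let $i$ be within distance $T$ of a good agent. Let $\mu^j$ be the true state-action distributions of $j$ under our policies, and put $\tilde\nu^i=\Delta^{-1}\sum_{e\ni i}A_{e,i}((\mu^j)_j)$. We claim that, whichever policy $i$ uses, its trajectory law and objective are within $C/\Delta$ of those in the process with frozen fields $\tilde\nu^i$.

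Consider the cut system, in which the neighbors of $i$ omit from their fields the hyperedge that they share with $i$. Couple it with the original system so that an agent whose trajectories agree so far separates with probability at most $C$ times the difference of its fields. Let $d_t$ be the largest probability of separation by time $t$ among the agents $j\ne i$ within distance $T+1-t$ of $i$. Each of them shares at most one hyperedge with $i$. Thus $d_0=0$ and $d_{t+1}\le Cd_t+C/\Delta$, so that $d_t\le C/\Delta$ for $t\le T$. The fields of $i$ therefore differ by at most $C/\Delta$ in $L^1$, and so do its trajectory law and objective.

In the cut system, the neighbors of $i$ are independent of each other and of the play of $i$. The path of fields of $i$ then has variance at most $C/\Delta$. Its mean is $\tilde\nu^i+O(1/\Delta)$, by the same coupling without a deviation. Given this path, the trajectory law and objective of $i$ are $C^2$ functions of it, with bounds uniform in the policy. Taylor's formula proves the claim.

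\emph{The regret.} Put $\rho^i_t=|\mu^i_t-\Phi(\hat\nu^i)_t|$, so that $\rho_0^i=0$. Multilinearity and the claim give
\[
|\tilde\nu^i_t-(\operatorname{pr}\hat\nu^i)_t|\le\mathsf e_i+\frac C\Delta\sum_{j\sim i}\rho^j_t,\qquad
\rho^i_{t+1}\le\frac C\Delta+C\sum_{t'\le t}|\tilde\nu^i_{t'}-(\operatorname{pr}\hat\nu^i)_{t'}| .
\]
The second inequality compares two frozen processes with the same policy, so no factor $1/\beta$ appears. Iterate these bounds and sum over the good agents. At most $(C\Delta)^m$ walks of length $m$ through vertices of moderate degree end at a given vertex. Hence
\[
\sum_{i\text{ good}}|\tilde\nu^i-\operatorname{pr}\hat\nu^i|\le\frac{CN}\Delta+C\sum_j\mathsf e_j\le C\beta N .
\]
By the claim, a good agent has regret at most $C(\Delta^{-1}+\beta+|\tilde\nu^i-\operatorname{pr}\hat\nu^i|)$. By Markov's inequality, at most $C\delta^2N\le\delta N/2$ good agents have regret above $\delta\Delta^{-1/2}$. The last assertion of the theorem is the case $\delta=\Delta^{-\gamma}$.
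\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $(Bz)_i=\Delta^{-1/2}\sum_{j\sim i}\sigma_{ij}z_j$. If $x_i\in[-1,1]$ are the mean actions and $y=B(2+x)$, the regret of $i$ is $\Delta^{-1/2}(|y_i|-x_iy_i)$.

We first show that, as $\Delta\to\infty$, uniformly over local rules with $|z_i|\le3$,
\begin{equation}\label{eq:B}
\E|(Bz)_o|\le C(\E z_o^2)^{1/2}+o(1).
\end{equation}
In the finite graph, set to zero the columns of $B$ belonging to vertices of degree above $2\Delta$. Let $B'$ be the upper or the lower triangular part of what remains. Given the graph and a sign vector $\varsigma$, the coordinates of $B'^\top\varsigma$ are independent and uniformly sub-Gaussian. A union bound gives $\max_\varsigma|B'^\top\varsigma|\le C\sqrt N$ with high probability. Hence $\sum_i|(B'z)_i|\le C\sqrt N|z|$ for all $z$. The removed columns contribute at most $3\Delta^{-1/2}$ times the sum of the degrees above $2\Delta$. Letting $N\to\infty$ gives \eqref{eq:B}.

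On the Poisson tree, let $\mathcal F_r$ be generated by the marked ball of radius $r$ and the degrees of its vertices. Call a sequence of $\mathcal F_r$-measurable rules with $\Delta\to\infty$ \emph{successful} if $|y_o|-x_oy_o\to0$ in probability. By \eqref{eq:local}, it suffices to show by induction on $r$ that no such sequence exists.

For $r=0$, the mean actions are independent of the signs. Given the tree and the mean actions, $y_o$ is a sum of independent signs with coefficients between $\Delta^{-1/2}$ and $3\Delta^{-1/2}$. So $|y_o|\ge1$ and $x_oy_o\le0$ hold with probability bounded away from zero.

Now let $r\ge1$ and suppose that a sequence is successful. Given $\mathcal F_r$, the value $x_o$ is known and the values $x_j$, $j\sim o$, are independent. The conditional variance of $y_o$ is
\[
V=\frac1\Delta\sum_{j\sim o}\V[x_j\mid\mathcal F_r]\le\frac{\deg o}\Delta,
\]
and its conditional mean is tight by \eqref{eq:B}. If $V$ did not tend to zero in probability, the Berry--Esseen theorem would again give $|y_o|\ge1$ and $x_oy_o\le0$ with probability bounded away from zero along a subsequence. Hence $\E V\to0$.

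Exchange the roles of $o$ and $j$ in $\E V$. This gives
\[
\E V=\frac1\Delta\E\sum_{j\sim o}\V[x_o\mid\mathcal F_{r-1},\text{ the branch through }j].
\]
Given $\mathcal F_{r-1}$, the branches at $o$ are independent. So the variances of $x_o$ explained by the individual branches sum to at most $\V[x_o\mid\mathcal F_{r-1}]$, and
\[
\E V\ge\E\Big[\frac{\deg o-1}\Delta\,\V[x_o\mid\mathcal F_{r-1}]\Big].
\]
Thus the rule $x'_o=\E[x_o\mid\mathcal F_{r-1}]$ satisfies $x_o-x'_o\to0$ in $L^2$. By \eqref{eq:B}, its field differs from $y_o$ by $o(1)$ in $L^1$. It is therefore successful as well, contrary to the induction hypothesis.
\end{proof}

\end{document}
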